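# Multilinear Spectral Penalties in Gaussian Reproducing Kernel Hilbert Spaces with Randomly Rotated Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reproducing kernel Hilbert space of the Gaussian-RBF kernel on $\mathbb R^M$ is a tensor product space in every orthonormal frame. Its norm does not depend on the frame, but multilinear ranks and multilinear spectral penalties do. We ask which functions remain simple when the frame is drawn at random. For $M\ge3$ we show that they are the functions close to short sums of isotropic Gaussians with complex centres and widths. If a function has multilinear rank about $(r,\dots,r)$ in a fixed fraction of all frames, then about $r^M$ Gaussians approximate it. For an unfolding that separates $d\le M/2$ variables from the others, the number is $r^{M/d}$. These exponents are optimal. The proof relates the mean Schatten-4 norm of an unfolding to the free Schrödinger equation and establishes a refined Strichartz-type inequality with the best possible exponent.

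## 1 Introduction

Signoretto, De Lathauwer and Suykens [1] proposed to learn functions in a tensor product reproducing kernel Hilbert space (TP-RKHS) by penalizing the singular values of their functional unfoldings. Their *multilinear spectral penalties* (MSPs) include the sum of nuclear norms, bounds on the multilinear rank, and the square norm of [2]. Their leading example of a tensor product kernel is the Gaussian-RBF kernel. This kernel has a special feature: it factorizes in *every* orthonormal frame. One space therefore carries a continuum of tensor product structures, and an MSP commits to one of them. When the inputs are whitened data or learned embeddings, the axes are arbitrary. What does a small MSP say about a function in that case?

One direction is easy. An isotropic Gaussian has rank one in every frame, so a sum of $n$ Gaussians has rank at most $n$ in every frame. We prove a converse. A function that is nearly of low rank in a positive fraction of the frames is close to a sum of few Gaussians, and we determine how many are needed, up to logarithms. For multilinear rank $(r,\dots,r)$ the answer is $r^M$, the number of entries of the Tucker core. For a square unfolding of rank $r$ it is $r^2$, in every even dimension. At a fixed accuracy, then, a Tucker model in uninformative axes is essentially no more compact than a network of Gaussian units with complex parameters.

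That exact rank one in all frames forces a Gaussian is a classical fact, going back to Maxwell; see [3]. The dependence of numerical rank on coordinates has recently been studied in [4], with the aim of constructing good charts. We know of no earlier description of the functions that have approximately low rank in a typical frame.

Our method is to average the fourth power of a Schatten-4 norm over unfoldings. For coordinate unfoldings, this is the quantity behind the product test of [5]. For rotated unfoldings, the average is an integral over rectangles, of the kind that appears in sharp Strichartz estimates [6, 7, 8]. For single-mode unfoldings it is exactly the space-time norm of Ozawa and Tsutsumi [6]. Refined Strichartz inequalities [9, 10] control norms of this type by a small power of the largest correlation with a wave packet. Our question needs the optimal power, which we have not found in the literature. We obtain it by combining a Whitney decomposition in frequency, as in [11], with the Strichartz inequality for orthonormal systems [12].

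Section 2 defines unfoldings along subspaces and the Gaussians that we use. Section 3 states the approximation theorem, its optimality and its consequences for specific penalties. Section 4 contains the inequality on which these results rest, and Section 5 concludes. Quoted results are stated in Appendix A and proofs are given in Appendix B.

## 2 Rotated Tensor Product Structures

### 2.1 Preliminaries

Throughout, $M\ge3$, and $C,c$ denote positive constants that depend only on $M$ unless we say otherwise. Let $\boldsymbol{\mathcal H}$ be the complex RKHS of $\boldsymbol k(x,y)=\exp(-|x-y|^2/2)$ on $\mathbb R^M$. Other kernel widths reduce to this one by a dilation, and complexification does not change the norm or the singular values of a real function. The functions

$$\boldsymbol\eta_a(x)=x^a e^{-|x|^2/2}/\sqrt{a!},\qquad a\in\mathbb N_0^M,$$

form an orthonormal basis [13]. The map $V:L^2(\mathbb R^M)\to\boldsymbol{\mathcal H}$,

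$$V\varphi(x)=(2\pi)^{-M/4}\int\varphi(\xi)\,e^{ix\cdot\xi-|\xi|^2/4}\,d\xi ,\tag{1}$$

is unitary, since it is injective and comes from the Fourier feature map of $\boldsymbol k$.

### 2.2 Unfolding along a Subspace

For a subspace $E\subset\mathbb R^M$, the kernel is the product of the Gaussian kernels on $E$ and on $E^\perp$. Hence $\boldsymbol{\mathcal H}=\boldsymbol{\mathcal H}_E\otimes\boldsymbol{\mathcal H}_{E^\perp}$, and each $\boldsymbol f\in\boldsymbol{\mathcal H}$ has an unfolding $M_E(\boldsymbol f)$. This is a Hilbert–Schmidt operator with $\|M_E(\boldsymbol f)\|_2=\|\boldsymbol f\|$. We write $\operatorname{rank}_E(\boldsymbol f)$ for its rank, $\sigma_j$ for its singular values and $\|\cdot\|_p$ for the Schatten-$p$ (quasi-)norm.

The map $V$ factorizes in the same way. So $M_E(V\varphi)$ has the singular values of the integral operator with kernel $\varphi(y+y')$, where $y\in E$ and $y'\in E^\perp$. These singular values depend continuously on $E$ and are the same for $E$ and $E^\perp$.

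The unfoldings $M_\beta$ of [1], for $\beta\subset[M]=\{1,\dots,M\}$, correspond to the coordinate subspaces $\mathbb R^\beta$. For an orthogonal matrix $O$, the operator $M_\beta(\boldsymbol f\circ O)$ has the singular values of $M_E(\boldsymbol f)$ with $E=O\mathbb R^\beta$. Sets of frames, and sets of subspaces of a given dimension, are always measured by the invariant probability measure.

### 2.3 Gaussian Atoms

**Definition 1.** *An* atom *is a function of unit norm in $\boldsymbol{\mathcal H}$ that is a complex multiple of*

$$\exp\big(-(x-z)\cdot(x-z)/\omega\big),\qquad z\in\mathbb C^M,\quad \operatorname{Re}\omega>1 ,$$

*where the dot is bilinear. We write $\mathcal A$ for the set of atoms and put*

$$\gamma(\boldsymbol f)=\sup_{\boldsymbol g\in\mathcal A}|\langle\boldsymbol f,\boldsymbol g\rangle|,\qquad \operatorname{err}_n(\boldsymbol f)=\inf\Big\{\big\|\boldsymbol f-\textstyle\sum_{j\le n}c_j\boldsymbol g_j\big\|:\ c_j\in\mathbb C,\ \boldsymbol g_j\in\mathcal A\Big\}.$$

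The kernel sections are the atoms with $\omega=2$ and real $z$. By (1), the atoms are exactly the normalized images of the functions $\exp(-a|\xi|^2+b\cdot\xi)$ with $\operatorname{Re}a>0$ and $b\in\mathbb C^M$; here $\omega=4a+1$ and $z=ib$. Every atom has rank one along every subspace. Consequently

$$\sum_{j>n}\sigma_j(M_E(\boldsymbol f))^2\le\operatorname{err}_n(\boldsymbol f)^2\qquad\text{for all }E\text{ and }n.\tag{2}$$

As an illustration, the test function of [1, Section 3.1.2], multiplied by $e^{-|x|^2/2}$, is a combination of twelve atoms. It therefore has low multilinear rank in every frame.

## 3 Functions of Low Rank in a Random Frame

### 3.1 Approximation by Atoms

Fix $1\le d\le M/2$. We call $(M,d)$ *borderline* if it equals $(3,1)$ or $(4,2)$. For $0<\gamma\le1$ let

$$\ell(\gamma)=\begin{cases}(3+\log(1/\gamma))^2,&\text{in the borderline cases}\\ 1,&\text{otherwise,}\end{cases}\qquad \Phi(\gamma)=\gamma^{2d/M}\ell(\gamma),\qquad \ell_n=\ell(n^{-1/2}).$$

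The function $\Phi$ is increasing. Our main result reverses (2).

**Theorem 1** (approximation by atoms)**.** *Let $\mathcal E$ be a set of $d$-dimensional subspaces of measure at least $\delta>0$, and let $n\ge1$.*

1. *Suppose that $\|\boldsymbol f\|=1$ and that, for each $E\in\mathcal E$, $\boldsymbol f$ is within $\varepsilon$ of a function whose rank along $E$ is at most $r$, where $r\ge1$. Then*
$$\operatorname{err}_n(\boldsymbol f)\le\varepsilon+C\,\ell_n^{1/4}\left(\frac{(r/\delta)^{M/d}}{n}\right)^{d/(4M+2d)}.$$
2. *Suppose that $4/3\le p<2$ and $\|M_E(\boldsymbol f)\|_p\le B$ for each $E\in\mathcal E$. Then, with $s=1/p-1/2$,*
$$\operatorname{err}_n(\boldsymbol f)\le C\,B\,(\ell_n/\delta)^{s}\,n^{-sd/M}.$$

*Proof.* See Appendix B.5. □

**Theorem 2** (optimality)**.** *For every integer $R\ge2$ there is a real $\boldsymbol f_R\in\boldsymbol{\mathcal H}$ of unit norm such that $\operatorname{rank}_E(\boldsymbol f_R)\le R^{\min(\dim E,\,M-\dim E)}$ for every $E$, and*

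$$\operatorname{err}_n(\boldsymbol f_R)\ge1/2\qquad\text{for all } n\le cR^M/\log R .$$

*Proof.* See Appendix B.6. □

Thus the threshold $n\approx r^{M/d}$ in part 1 of Theorem 1 is correct up to logarithms, even when $\varepsilon=0$ and $\delta=1$. Moreover $\|M_E(\boldsymbol f_R)\|_p\le R^{ds}$ when $\dim E=d$. Rescaling $\boldsymbol f_R$ shows that the worst-case error in part 2 is at least $cB(n\log(2n))^{-sd/M}$.

### 3.2 Some Special Cases

#### 3.2.1 Schatten Penalties on a Partition

Let $\mathcal B$ be a partition of $[M]$ with at least two blocks, let $0<p<2$, and put

$$\Omega_{\mathcal B,p}(\boldsymbol f)=\sum_{\beta\in\mathcal B}\|M_\beta(\boldsymbol f)\|_p^p,\qquad d=\max_{\beta\in\mathcal B}\min(|\beta|,M-|\beta|),\qquad s=\frac1p-\frac12 .$$

**Corollary 1.** *Fix $0<\varepsilon<1/2$ and $0<\delta\le1$. Consider the functions of unit norm that satisfy $\Omega_{\mathcal B,p}(\boldsymbol f\circ O)\le B^p$ on a set of frames $O$ of measure at least $\delta$. Let $n(B)$ be the least $n$ such that all of them have $\operatorname{err}_n(\boldsymbol f)\le\varepsilon$. For large $B$,*

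$$c\,B^{M/(ds)}/\log B\ \le\ n(B)\ \le\ C\,B^{M/(ds)},$$

*with an additional power of $\log B$ on the right in the borderline cases. Here the constants depend on $M,p,\varepsilon,\delta$.*

*Proof.* See Appendix B.7. □

Table 1 lists the outcome for the penalties discussed in [1].

Table 1: Number of atoms that is sufficient, and in the worst case necessary, for a fixed accuracy (up to constants and logarithms).

| *assumption in a fixed fraction of frames, $\lVert\boldsymbol f\rVert=1$* | *number of atoms* |
|---|---|
| multilinear rank at most $(r,\dots,r)$ | $r^M$ |
| sum of nuclear norms at most $B$ | $B^{2M}$ |
| square unfolding of rank at most $r$ ($M$ even) | $r^2$ |
| square norm at most $B$ ($M$ even) | $B^4$ |

#### 3.2.2 A Dichotomy

**Corollary 2.** *For $\boldsymbol f\in\boldsymbol{\mathcal H}$ and $1\le d\le M/2$, the following are equivalent.*

*(a) The $d$-dimensional subspaces $E$ such that $M_E(\boldsymbol f)$ is $p$-summable for some $p<2$ form a set of positive measure.*

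*(b) $\operatorname{err}_n(\boldsymbol f)=O(n^{-a})$ for some $a>0$.*

*(c) For some $p<2$, $\|M_E(\boldsymbol f)\|_p$ is bounded over all subspaces $E$ of all dimensions.*

*Moreover, there is a function of rank one in the standard frame for which these conditions fail.*

*Proof.* See Appendix B.7. □

When the conditions fail, every penalty $\Omega_{\mathcal B,p}$ with $p<2$ is infinite in almost every frame.

## 4 The Mean Schatten-4 Norm

### 4.1 An Inverse Inequality

Let $P_d(\boldsymbol f)$ be the mean of $\|M_E(\boldsymbol f)\|_4^4$ over $d$-dimensional subspaces $E$. A function of unit norm and rank $r$ along $E$ has $\|M_E(\boldsymbol f)\|_4^4\ge1/r$. So low rank in many frames makes $P_d$ large. The next result shows that this forces a correlation with an atom.

**Theorem 3** (inverse inequality)**.** *If $1\le d\le M/2$ and $\|\boldsymbol f\|=1$, then*

$$P_d(\boldsymbol f)\le C\,\Phi(\gamma(\boldsymbol f)).$$

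*The exponent $2d/M$ in $\Phi$ cannot be increased.*

*Proof.* See Appendix B.4 for the inequality and Appendix B.6 for the last claim. □

Two auxiliary results enter the proof. For $\varphi\in C_c^\infty(\mathbb R^M)$ let

$$T(v,v')=\int\varphi(\xi)\,\overline{\varphi(\xi+v)}\;\overline{\varphi(\xi+v')}\,\varphi(\xi+v+v')\,d\xi .$$

Let $\tau(a,b)$ be the mean of $T(ae,be')$ over orthonormal pairs $(e,e')$. The function $\tau$ is symmetric, bounded and compactly supported. For a bounded function $W$ on $[0,\infty)$ put

$$\Lambda[W]=\int_0^\infty\!\!\int_0^\infty\tau(a,b)\,W(b/a)\,b^{M-2}\,da\,db .$$

**Proposition 1.** *Let $|S^{m}|$ be the area of the unit $m$-sphere, with $|S^0|=2$. Then*

$$P_d(V\varphi)=|S^{d-1}|\,|S^{M-d-1}|\int_0^\infty\!\!\int_0^\infty\tau(a,b)\,a^{d-1}b^{M-d-1}\,da\,db .\tag{3}$$

*Proof.* See Appendix B.1. □

We call $W$ *admissible* if $y\mapsto W(|y|)$ is smooth on $\mathbb R^M$, vanishes for $|y|\ge2$, and has all partial derivatives of order at most $M+1$ bounded by one.

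**Proposition 2.** *Let $\|\varphi\|_{L^2}=1$, $\gamma=\gamma(V\varphi)$ and $R_\gamma=\gamma^{-2/M}$. For admissible $W$ and $L\in\{1,2,4,\dots\}$,*

$$|\Lambda[W(\cdot/L)]|\le\frac{C}{R_\gamma}\cdot\begin{cases}\min(1,L/R_\gamma)^{M-3},&M\ge4\\ (3+\log(1/\gamma))^2,&M=3.\end{cases}$$

*Proof.* See Appendix B.3. □

### 4.2 Link with the Schrödinger Equation

The solution of the free Schrödinger equation with frequency profile $\varphi$ is

$$U\varphi(t,x)=(2\pi)^{-M/2}\int\varphi(\xi)\,e^{ix\cdot\xi-it|\xi|^2}\,d\xi .$$

Let $\hat\rho(t,v)=\int|U\varphi(t,x)|^2e^{-ix\cdot v}dx$. Appendix B.1 also shows that

$$P_1(V\varphi)=\frac{2}{\pi|S^{M-1}|}\int_{\mathbb R}\int_{\mathbb R^M}|v|^{2-M}\,|\hat\rho(t,v)|^2\,dv\,dt .\tag{4}$$

The right side is a constant multiple of $\|(-\Delta)^{(2-M)/4}|U\varphi|^2\|_{L^2(\mathbb R^{1+M})}^2$. The elementary bound $\|M_E(\boldsymbol f)\|_4\le\|\boldsymbol f\|$, which is an equality for atoms, therefore gives the diagonal case of the sharp inequality of [6]. Theorem 3 with $d=1$ refines that inequality by the optimal power of the largest correlation with a Gaussian wave packet.

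## 5 Conclusion

In the Gaussian TP-RKHS, a small multilinear spectral penalty in a random frame means sparsity in a dictionary that does not depend on the frame. For rank constraints and for all Schatten penalties with $p<2$, we have found how the number of atoms grows with the value of the penalty, up to logarithms.

Some points remain open. The decay of the error in $n$ is determined only for $p\ge4/3$. For smaller $p$, Theorem 1 gives $n^{-d/(4M)}$, whereas the lower bound is $n^{-sd/M}$, both up to logarithms. The argument does not cover $M=2$, its constants depend on $M$, and it gives no efficient algorithm for finding the atoms.

## A Quoted Results

**Strichartz inequality for orthonormal systems** [12, Theorem 1]. Let $q=1+2/M$ and $\alpha=2q/(q+1)$. For every orthonormal system $(\varphi_j)$ in $L^2(\mathbb R^M)$ and all $b_j\ge0$,

$$\Big\|\sum_jb_j|U\varphi_j|^2\Big\|_{L^q(\mathbb R^{1+M})}\le C\|b\|_{\ell^\alpha}.\tag{5}$$

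The bound then also holds for orthogonal systems with norms at most one.

**Maurey's lemma** (see [14, Lemma 1]). If $\boldsymbol g$ lies in the closed convex hull of $K\mathcal A$, then $\operatorname{err}_n(\boldsymbol g)\le K/\sqrt n$.

**Warren's bound** ([15]; see [16] for this form). Consider $D$ real polynomials of degree at most $R$ in $N\le D$ real variables. Their vector of signs takes at most $(8eRD/N)^N$ values in $\{-1,0,1\}^D$.

## B Proofs

### B.1 Proof of Proposition 1 and of (4)

Write out $\operatorname{tr}(AA^*)^2$ for the integral operator $A$ of Section 2.2. This gives

$$\|M_E(V\varphi)\|_4^4=\int_E\int_{E^\perp}T(v,v')\,dv'\,dv .$$

Use polar coordinates in $E$ and in $E^\perp$, and average over $E$. The resulting orthonormal pair $(e,e')$ has a rotation invariant law, which proves (3).

We record three more identities. First, polar coordinates give

$$\Lambda[W]=\frac1{|S^{M-1}||S^{M-2}|}\int_{\mathbb R^M}|v|^{1-M}\int_{v^\perp}T(v,v')\,W\Big(\frac{|v'|}{|v|}\Big)\,dv'\,dv .\tag{6}$$

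Here $T(v,v')=\int F_v(\xi+v')\overline{F_v(\xi)}\,d\xi$, with $F_v(\xi)=\varphi(\xi+v)\overline{\varphi(\xi)}$.

Second, let $F,G\in C_c^\infty$ and $\hat F(z)=\int F(\xi)e^{-iz\cdot\xi}d\xi$. Apply the one-dimensional Plancherel theorem to the integrals of $F$ and $G$ over the hyperplanes orthogonal to $v$. We obtain

$$\int_{v^\perp}\int F(\xi+v')\overline{G(\xi)}\,d\xi\,dv'=\frac{|v|}{\pi}\int_{\mathbb R}\hat F(2tv)\,\overline{\hat G(2tv)}\,dt .\tag{7}$$

Third, if $F(\xi)=\varphi_1(\xi+v)\overline{\varphi_2(\xi)}$, then

$$\int U\varphi_1(t,x)\,\overline{U\varphi_2(t,x)}\,e^{-ix\cdot v}dx=e^{-it|v|^2}\hat F(2tv).\tag{8}$$

By (3), $P_1(V\varphi)=2|S^{M-2}|\Lambda[1]$. Now (4) follows from (6)–(8). □

### B.2 A Packing Lemma

Let $\|\varphi\|_{L^2}=1$ and let $\nu$ be the probability measure $|\varphi|^2d\xi$. For $\lambda\in2^{\mathbb Z}$ and $j\in\mathbb Z^M$ put

$$Q_{\lambda,j}=\lambda\big(j+(-1,1)^M\big),\qquad m_{\lambda,j}=\nu(Q_{\lambda,j}).$$

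Write $j\sim j'$ if $3\le|j-j'|_\infty\le9$.

**Lemma 1.** *For every $w>0$, the sum of $m_{\lambda,j}m_{\lambda,j'}$ over all $\lambda$ and all $j\sim j'$ with $\max(m_{\lambda,j},m_{\lambda,j'})\le w$ is at most $Cw$.*

*Proof.* By monotone convergence we may restrict to $\lambda\le\lambda_0$. Let $\lambda^*(\xi)$ be the largest such $\lambda$ for which the dyadic cube of side $\lambda$ containing $\xi$ has $\nu$-mass at most $w$. It exists because $\nu$ is absolutely continuous.

Let $(\xi,\xi')\in Q_{\lambda,j}\times Q_{\lambda,j'}$ for a term of the sum. Then $\lambda<|\xi-\xi'|_\infty<11\lambda$, so $(\xi,\xi')$ belongs to at most $C$ of these products. Up to a null set, each $Q_{\lambda,j}$ is a union of dyadic cubes of side $\lambda$. Hence $\lambda\le\min(\lambda^*(\xi),\lambda^*(\xi'))$. By symmetry, the sum is at most

$$C\,(\nu\times\nu)\big\{(\xi,\xi'):\ \lambda^*(\xi)\le\lambda^*(\xi'),\ |\xi-\xi'|_\infty<11\lambda^*(\xi)\big\}.$$

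Fix $\xi$. Every $\xi'$ allowed here lies in a dyadic cube of side $\lambda^*(\xi)$ that has mass at most $w$ and is within distance $11\lambda^*(\xi)$ of $\xi$. There are at most $C$ such cubes. Integrating over $\xi$ finishes the proof. □

### B.3 Proof of Proposition 2

*Step 1: frequency pieces.* Fix $\psi\in C_c^\infty((-1,1)^M)$ with $0\le\psi\le1$ and $\sum_j\psi(\cdot-j)=1$. For a given scale $\lambda$ write

$$\varphi_j=\varphi\,\psi(\cdot/\lambda-j),\qquad u_j=U\varphi_j,\qquad m_j=m_{\lambda,j}.$$

Then $\varphi_j$ is supported in $Q_{\lambda,j}$ and $\|\varphi_j\|^2\le m_j$. We claim that

$$\sup_{t,x}|u_j(t,x)|^2\le C\lambda^M\min(m_j,\gamma^2).\tag{9}$$

The bound by $m_j$ is the Cauchy–Schwarz inequality. For the other bound, note that $\psi(y)e^{|y|^2}\in C_c^\infty$. Hence $\psi(y)=e^{-|y|^2}\int\zeta(z)e^{iz\cdot y}dz$ with $\zeta\in L^1$. So $u_j(t,x)$ is an integral, against a constant times $\zeta$, of inner products of $\varphi$ with the conjugates of the functions

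$$\exp\big(-|\xi/\lambda-j|^2+iz\cdot(\xi/\lambda-j)+ix\cdot\xi-it|\xi|^2\big).$$

Each conjugate has $L^2$ norm $C\lambda^{M/2}$ and is mapped by $V$ to a multiple of an atom. This proves (9).

*Step 2: reduction to products of waves.* Use (6) with $W(\cdot/L)$ in place of $W$, and split the $v$-integral into the shells $A_\lambda=\{4\lambda\le|v|_\infty<8\lambda\}$. For $v\in A_\lambda$, the product $\varphi_j(\cdot+v)\overline{\varphi_{j'}}$ vanishes unless $j\sim j'$. Partition $\mathbb Z^M$ into cubic blocks $\kappa$ of $L^M$ indices, and set

$$F_v^\kappa(\xi)=\sum_{j\sim j',\ j'\in\kappa}\varphi_j(\xi+v)\overline{\varphi_{j'}(\xi)} .$$

Then $F_v=\sum_\kappa F_v^\kappa$ for $v\in A_\lambda$. The weight $W(|v'|/(L|v|))$ vanishes unless $|v'|\le16\sqrt M\,L\lambda$. Therefore, when $T(v,v')$ is expanded into terms $\int F^\kappa_v(\xi+v')\overline{F_v^{\kappa'}(\xi)}\,d\xi$, each block interacts with at most $C$ others. We discard all other terms.

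In the remaining terms we use Fourier inversion. By admissibility, for $v\in A_\lambda$,

$$W\Big(\frac{|v'|}{L|v|}\Big)=\int G_v(z)\,e^{iz\cdot v'/(L\lambda)}\,dz,\qquad|G_v(z)|\le C(1+|z|)^{-M-1}.$$

The exponential is absorbed by multiplying both $F_v^\kappa$ and $F_v^{\kappa'}$ by $e^{iz\cdot\xi/(L\lambda)}$. This modulates $\varphi_{j'}$, and so replaces $u_{j'}$ by the translate $u^z_{j'}(t,x)=u_{j'}(t,x-z/(L\lambda))$.

Now apply (7), and bound each cross term by the sum of two squares. Use $|v|^{2-M}\le C\lambda^{2-M}$ on $A_\lambda$, extend the $v$-integral to $\mathbb R^M$, and apply (8) and Plancherel's theorem. The result is

$$|\Lambda[W(\cdot/L)]|\le C\sup_z\ \sum_\lambda\sum_\kappa\lambda^{2-M}\Big\|\sum_{j\sim j',\ j'\in\kappa}|u_j|\,|u_{j'}^z|\Big\|^2_{L^2(\mathbb R^{1+M})}.\tag{10}$$

From now on $z$ is fixed. No constant will depend on it.

*Step 3: one scale, one block and one level of mass.* Pairs with $m_jm_{j'}=0$ contribute nothing and are dropped. For $w\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal P(\lambda,\kappa,w)$ be the set of pairs in the inner sum of (10) with

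$$w/2<\max(m_j,m_{j'})\le w .$$

Since $\sum_jm_j\le2^M$, the number $N$ of these pairs satisfies

$$N\le C\min(L^M,1/w).\tag{11}$$

For a pair $\pi=(j,j')$ in this set, let $b_\pi=\sqrt{m_jm_{j'}}$. Of the two waves $u_j/\sqrt{m_j}$ and $u^z_{j'}/\sqrt{m_{j'}}$, let $X_\pi$ be one whose cube has the larger mass, and let $Y_\pi$ be the other. By the Cauchy–Schwarz inequality,

$$\Big(\sum_\pi|u_j||u_{j'}^z|\Big)^2\le\rho_X\,\rho_Y,\qquad\rho_X=\sum_\pi b_\pi|X_\pi|^2,\quad\rho_Y=\sum_\pi b_\pi|Y_\pi|^2 .$$

The frequency profile of each $X_\pi$ has norm at most one and is supported in one of the cubes $Q_{\lambda,j}$. Each cube meets at most $C$ others and occurs in at most $C$ pairs. So the profiles split into at most $C$ families with disjoint supports, and each family is orthogonal. The same holds for the $Y_\pi$. By (5) and (9),

$$\|\rho_X\|_{L^q},\ \|\rho_Y\|_{L^q}\le C\|b\|_{\ell^\alpha},\qquad\|\rho_X\|_{L^\infty}\le C\lambda^M\min(1,\gamma^2/w)\,\|b\|_{\ell^1}.$$

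Since $1<q<2$, Hölder's inequality gives

$$\int\rho_X\rho_Y\le\|\rho_Y\|_{L^q}\,\|\rho_X\|_{L^q}^{q-1}\,\|\rho_X\|_{L^\infty}^{2-q}.$$

We have $2-q=1-2/M$, so the power of $\lambda$ that appears is $\lambda^{M-2}$. We also have $1/\alpha-1/2=1/(2q)$, so that

$$\|b\|_{\ell^\alpha}^q\,\|b\|_{\ell^1}^{2-q}\le N^{1/2}N^{1-q/2}\|b\|_{\ell^2}^2=N^{1-1/M}\|b\|_{\ell^2}^2 .$$

Altogether,

$$\lambda^{2-M}\Big\|\sum_{\mathcal P(\lambda,\kappa,w)}|u_j||u_{j'}^z|\Big\|_{L^2}^2\le C\,N^{1-1/M}\min(1,\gamma^2/w)^{1-2/M}\sum_{\mathcal P(\lambda,\kappa,w)}m_jm_{j'} .\tag{12}$$

*Step 4: summation.* Fix $w$ and sum (12) over $\kappa$ and $\lambda$. By (11) and Lemma 1, the result is at most $CJ_w$, where

$$J_w=w\,\min(L^M,1/w)^{1-1/M}\,\min(1,\gamma^2/w)^{1-2/M}.$$

The sum in (10) is the square of a norm. The triangle inequality over the levels $w$ therefore gives

$$|\Lambda[W(\cdot/L)]|\le C\Big(\sum_wJ_w^{1/2}\Big)^2 .$$

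Since $\gamma^{2-4/M}=R_\gamma^{2-M}$, we have the three bounds

$$J_w\le w^{1/M},\qquad J_w\le R_\gamma^{2-M}w^{3/M-1},\qquad J_w\le R_\gamma^{2-M}L^{M-1}w^{2/M}.$$

Use the first for $w\le\gamma^2$ and the second for $w>\gamma^2$. Both equal $1/R_\gamma$ at $w=\gamma^2$. If $M\ge4$, both series are geometric and we obtain $C/R_\gamma$. If $M=3$, the second bound equals $1/R_\gamma$ on at most $C(1+\log(1/\gamma))$ levels, and we obtain the stated estimate.

Finally let $M\ge4$ and $L\le R_\gamma$. Use the third bound for $w\le L^{-M}$ and the second for $w>L^{-M}$. Both series are geometric, and both bounds equal $R_\gamma^{2-M}L^{M-3}$ at $w=L^{-M}$. This is the remaining estimate. □

### B.4 Proof of the Inequality in Theorem 3

Both $P_d$ and $\gamma$ are continuous on $\boldsymbol{\mathcal H}$, so we may take $\boldsymbol f=V\varphi$ with $\varphi\in C_c^\infty$. Note that $\gamma=\gamma(\boldsymbol f)>0$, because the kernel sections are atoms. Fix a smooth nonincreasing $W_0$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

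Let $d=1$. By (3) and dominated convergence,

$$P_1(\boldsymbol f)=2|S^{M-2}|\lim_{L\to\infty}\Lambda[W_0(\cdot/L)].$$

A fixed multiple of $W_0$ is admissible, so Proposition 2 gives the claim.

Let $d\ge2$, so that $M\ge4$. Choose a smooth $\chi$ with $\chi=0$ on $[0,\frac12]$ and $\chi(x)+\chi(1/x)=1$ for $x>0$. Insert $\chi(b/a)+\chi(a/b)$ in (3), and exchange $a$ and $b$ in the second term. By the symmetry of $\tau$,

$$P_d(\boldsymbol f)=|S^{d-1}||S^{M-d-1}|\,\Lambda[W],\qquad W(x)=\chi(x)\big(x^{1-d}+x^{1-(M-d)}\big).$$

Multiply $W$ by the partition of unity

$$1=W_0(x)+\sum_{L=2,4,\dots}\big(W_0(x/L)-W_0(2x/L)\big).$$

Because $d\le M-d$, this gives $W(x)=C\sum_{L=1,2,4,\dots}L^{1-d}W_L(x/L)$ with admissible $W_L$. Dominated convergence and Proposition 2 yield

$$P_d(\boldsymbol f)\le C R_\gamma^{2-M}\sum_{L\le R_\gamma}L^{M-2-d}+CR_\gamma^{-1}\sum_{L>R_\gamma}L^{1-d}.$$

The second term is at most $CR_\gamma^{-d}=C\gamma^{2d/M}$. So is the first if $d<M-2$. The only other case is $(M,d)=(4,2)$, where the first term is at most $CR_\gamma^{-2}(1+\log R_\gamma)$. □

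### B.5 Proof of Theorem 1

For $K>0$, let $\boldsymbol g$ be the point nearest to $\boldsymbol f$ in the closed convex hull of $K\mathcal A$, and let $\Delta=\|\boldsymbol f-\boldsymbol g\|$. By Maurey's lemma,

$$\operatorname{err}_n(\boldsymbol f)\le\Delta+K/\sqrt n .\tag{13}$$

To bound $\Delta$ we may assume $\Delta>0$. Put $\boldsymbol h=(\boldsymbol f-\boldsymbol g)/\Delta$ and $\gamma=\gamma(\boldsymbol h)$. The point $\boldsymbol g$ maximizes $\operatorname{Re}\langle\cdot,\boldsymbol h\rangle$ over the convex hull. Since $\mathcal A$ is closed under multiplication by unimodular numbers, the maximum is $K\gamma$. Hence

$$\Delta+K\gamma=\operatorname{Re}\langle\boldsymbol f,\boldsymbol h\rangle .\tag{14}$$

By Theorem 3 applied to $\boldsymbol h$, there is $E\in\mathcal E$ with

$$\|M_E(\boldsymbol h)\|_4^4\le C\,\Phi(\gamma)/\delta .\tag{15}$$

*Part 1.* By (14), $\gamma\le1/K$. Truncate the singular value decomposition of $M_E(\boldsymbol f)$ after $r$ terms. The error is at most $\varepsilon$, and the truncated operator has Schatten-$\frac43$ norm at most $r^{1/4}$. For $K\ge1$, Hölder's inequality for Schatten norms and (14)–(15) give

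$$\Delta\le\varepsilon+C\big(r\,\Phi(1/K)/\delta\big)^{1/4}.\tag{16}$$

Let $y=((r/\delta)^{M/d}/n)^{d/(4M+2d)}$. If $y\ge1$, there is nothing to prove. Otherwise take $K=y\sqrt n$. Then $(r/\delta)^{1/4}=yK^{d/(2M)}$, and $1\le K\le\sqrt n$. So (16) gives $\Delta\le\varepsilon+Cy\,\ell_n^{1/4}$, and (13) completes the proof.

*Part 2.* We may assume $B>0$. The conjugate exponent $p'$ satisfies $1/p'=(1-4s)/2+4s/4$, with $0<4s\le1$. Hence $\|M_E(\boldsymbol h)\|_{p'}\le\|M_E(\boldsymbol h)\|_4^{4s}$, and (14)–(15) give

$$\Delta+K\gamma\le A\,\Phi(\gamma)^s,\qquad A=B(C/\delta)^s .$$

Take $K=A\sqrt n\,\Phi(n^{-1/2})^s$. The function $\Phi(\gamma)^s/\gamma$ is decreasing. So $\gamma\ge n^{-1/2}$ would imply $A\Phi(\gamma)^s\le K\gamma$, which contradicts $\Delta>0$. Therefore $\gamma<n^{-1/2}$ and $\Delta\le A\Phi(n^{-1/2})^s$. By (13),

$$\operatorname{err}_n(\boldsymbol f)\le2A\,\Phi(n^{-1/2})^s=2A\,\ell_n^s\,n^{-sd/M}.\qquad\square$$

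### B.6 Proof of Theorem 2 and of the Last Claim of Theorem 3

We count sign patterns, a method for lower bounds in nonlinear approximation that is used in [15, 17].

**Lemma 2.** *Let $R\ge2$ be an integer and let $\mathcal D$ be a set of $D$ multi-indices with $|a|<R$. There are signs $(\epsilon_a)_{a\in\mathcal D}$ with the following property. If $t>0$ and $\langle\boldsymbol f,\boldsymbol\eta_a\rangle=t\epsilon_a/\sqrt D$ for all $a\in\mathcal D$, then $\operatorname{err}_n(\boldsymbol f)\ge t/2$ for all $n\le cD/\log R$.*

*Proof.* It suffices to treat $n=\lfloor cD/\log R\rfloor$, and we may assume $n\ge1$. A multiple of an atom has the form $e^{-|x|^2/2}\cdot c_0\exp(c_1|x|^2+b\cdot x)$, with $c_0,c_1\in\mathbb C$ and $b\in\mathbb C^M$. Its coefficient on $\boldsymbol\eta_a$ is $\sqrt{a!}$ times the Taylor coefficient of $x^a$ in the second factor. This is a polynomial of degree at most $R$ in $(c_0,c_1,b)$.

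So, as $\boldsymbol g$ ranges over combinations of $n$ atoms, the numbers $\operatorname{Re}\langle\boldsymbol g,\boldsymbol\eta_a\rangle$, $a\in\mathcal D$, are values of $D$ real polynomials of degree at most $R$ in $N=2(M+2)n$ real variables. Note that $D\le R^M$. For small $c$ we have $N\le D$, and Warren's bound allows at most $e^{D/16}$ sign vectors.

By Hoeffding's inequality, a uniform $\epsilon\in\{\pm1\}^{\mathcal D}$ agrees with a fixed sign vector in more than $3D/4$ places with probability at most $e^{-D/8}$. Hence some $\epsilon$ disagrees with each of these vectors in at least $D/4$ places. In every such place, $|\langle\boldsymbol f-\boldsymbol g,\boldsymbol\eta_a\rangle|\ge t/\sqrt D$. Thus $\|\boldsymbol f-\boldsymbol g\|\ge t/2$. □

For Theorem 2, take $\mathcal D=\{a:|a|<R\}$, so that $D\ge R^M/M!$, and put

$$\boldsymbol f_R=D^{-1/2}\sum_{a\in\mathcal D}\epsilon_a\boldsymbol\eta_a .$$

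Lemma 2 gives the lower bound on the error. In every frame, $\boldsymbol f_R$ is $e^{-|x|^2/2}$ times a polynomial of degree less than $R$. Grouping its monomials by the variables in $E$, or by those in $E^\perp$, gives the bound on the rank.

Finally, suppose that Theorem 3 held with $C\gamma^\theta$ on the right, for some $\theta>2d/M$. Apply (13) and (16) to $\boldsymbol f_R$, with $\varepsilon=0$, $\delta=1$ and $r=R^d$. A choice of $K$ of order $R^{d/\theta}$ gives $\operatorname{err}_n(\boldsymbol f_R)<1/2$ for some $n=O(R^{2d/\theta})$. Since $2d/\theta<M$, this contradicts Theorem 2 for large $R$. □

### B.7 Proofs of Corollaries 1 and 2

*Corollary 1.* Take a block $\beta$ that attains the maximum defining $d$. For a random frame $O$, either $O\mathbb R^\beta$ or its orthogonal complement is a uniform $d$-dimensional subspace. So $\|M_E(\boldsymbol f)\|_p\le B$ on a set of measure at least $\delta$. On this set $\sigma_r\le Br^{-1/p}$, and hence

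$$\sum_{j>r}\sigma_j^2\le\sigma_r^{2-p}B^p\le B^2r^{-2s}.$$

Part 1 of Theorem 1, with $r=\lceil(2B/\varepsilon)^{1/s}\rceil$ and with $\varepsilon/2$ in place of $\varepsilon$, gives the upper bound.

For the lower bound, $\Omega_{\mathcal B,p}(\boldsymbol f_R\circ O)\le MR^{dsp}$ for every $O$. Take the largest $R$ for which this is at most $B^p$, and apply Theorem 2. □

*Corollary 2.* Assume (a). By countable additivity, there are $p\in[4/3,2)$ and $B$ such that $\|M_E(\boldsymbol f)\|_p\le B$ on a set of positive measure. Part 2 of Theorem 1 then gives (b).

Assume (b). By (2), $n\,\sigma_{2n}(M_E(\boldsymbol f))^2\le\operatorname{err}_n(\boldsymbol f)^2$ for all $E$. This gives (c) for any $p$ with $1/2<1/p<1/2+a$. Clearly (c) implies (a).

For the last assertion, apply Lemma 2 to the sets $\mathcal D_l=\{(j,0,\dots,0):2^l\le j<2^{l+1}\}$, $l\ge1$, and put

$$\boldsymbol f=\sum_{l\ge1}l^{-1}2^{-l/2}\sum_{a\in\mathcal D_l}\epsilon_a\boldsymbol\eta_a .$$

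This function belongs to $\boldsymbol{\mathcal H}$ and is a product of univariate functions. It satisfies $\operatorname{err}_n(\boldsymbol f)\ge1/(2l)$ for $n\le c\,2^l/l$, so (b) fails. □
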